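# A SUPERLINEAR COMMUNICATION LOWER BOUND FOR DISTRIBUTED FAIR RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large fair resource allocation problems are solved by spreading the users over $m$ nodes, which exchange prices and aggregates of dimension $d$ with a central node. Evaluating one price vector costs about $d$ numbers per node. We prove that solving the problem costs polynomially more. Suppose that the channels are point-to-point and that $d^6\le m\le d^{\log d}$. Then every randomized protocol that reaches accuracy $d^{-c}$, for a suitable constant $c$, exchanges at least $m\,d^{4/3-o(1)}$ bits in the worst case. The content of the messages, the number of rounds and the local computation are unrestricted. The bound holds with two items and $2d$ users per node, either with budgets alone or with any one of five standard fairness regularizers and no budgets. It also holds for linear programming. At this precision, earlier lower bounds for many nodes were nearly linear in $d$ per node.

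**Keywords.** Communication complexity; Distributed computation; Linear programming; Lower bound; Resource allocation problem.

## 1. INTRODUCTION

Resource allocation problems (RAPs) in advertising, scheduling and lending often have too many users for one machine. The users interact only through a few budgets and fairness statistics. It is therefore common to store them on many nodes and to coordinate the nodes by prices.

We use the model of Chen, Lu, Shan, Yang and Zhou [5]. There are $I$ users, $J$ items, $K$ resources and $T$ fairness statistics. User $i$ has a cost vector $\mathbf c_i\in\mathbb R^J$, a consumption matrix $M_i\in\mathbb R^{J\times K}$ and fairness weights $\mathbf r_i^t\in\mathbb R^J$. With $\Delta$ the unit simplex and $h$ a convex regularizer, the fair RAP is

$$\min_{\mathbf x_i\in\Delta}\Big\{\alpha\sum_i\mathbf c_i^\top\mathbf x_i+\beta h\Big(\Big\{\sum_i(\mathbf r_i^t)^\top\mathbf x_i-p_t\Big\}_{t=1}^T\Big)\ \text{ s.t. }\ \sum_iM_i^\top\mathbf x_i\le\mathbf b\Big\}.\tag{1.1}$$

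Let $d$ be an upper bound on $K+T$. In each iteration of the distributed algorithm of [5], a central node sends at most $d$ prices to each of $m$ nodes and receives as many aggregates. The traffic of an iteration does not depend on the number of users. This leaves open how much traffic is needed in total.

One may hope that about $d$ numbers per node are enough. A protocol can compress prices, sketch constraints, poll only some nodes, or download everything from a few. For linear systems and well-conditioned least squares, such ideas do reduce the cost to $\tilde O(md+\operatorname{poly}(d))$ bits when the entries have logarithmic length [8, 17].

This paper shows that no such protocol exists for (1.1). Our contributions are as follows.

(1) For point-to-point channels and $d^6\le m\le d^{\log d}$, solving (1.1) to a suitable inverse polynomial accuracy requires $m\,d^{4/3-o(1)}$ bits in the worst case. This is the traffic of $d^{1/3-o(1)}$ complete price exchanges with numbers of logarithmic length.

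(2) The bound holds for budgets without fairness. It also holds, without budgets, for each regularizer in [5, Table 1].

(3) In the same model, the bound holds for linear programs with $d$ variables and polynomially bounded coefficients and solutions. This separates linear programming from linear systems by a polynomial factor in $d$.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 constructs the hard instances and states the theorems. Section 5 concludes, and the appendix contains the proofs.

## 2. RELATED WORK

**2.1. Distributed methods and rounds.** The algorithm of [5] is a Bregman primal-dual method in the sense of [4], with an ergodic $O(1/N)$ rate. Lower bounds on the number of rounds were proved for structured methods in [1] and for low-dimensional linear programs in [2]. Such bounds do not give a large cost per node, since a round may involve few nodes or short messages.

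**2.2. Bit complexity of optimization.** Tsitsiklis and Luo [16] proved that two processors need $\Omega(d\log(1/\varepsilon))$ bits to minimize a sum of convex functions. Korhonen and Alistarh [11] obtained a bound of order $md$, up to logarithms, for $m$ machines.

For $L$-bit entries, Vempala, Wang and Woodruff [17] showed that solving linear systems costs $\tilde\Theta(md+d^2L)$ bits. They asked whether linear programming is harder. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [8] separated the two problems in their dependence on $L$, through an $\Omega(mdL)$ bound under a restriction on the rounds. Building on the Lee–Sidford method [12], they also gave a linear programming protocol whose cost per node grows as $d^{3/2}$, under conditioning assumptions. To our knowledge, no earlier lower bound for many nodes has an exponent of $d$ above $1$ in the cost per node.

**2.3. Techniques.** Our instances hide a pointer chasing problem [14, 15]. Each pointer is represented by weak correlations among many independent vectors, a setting related to [7, 10]. Lemma A.1 is a quantitative form of the correlation inequality of Chakrabarti and Regev [3]. Its proof uses a discrete analogue of the drift couplings in [13]. Replacing a protocol by a query process follows the general plan of lifting theorems [9]. The moment argument in Lemma A.5 is the multi-instance method for bounded advice; see, for example, [6]. All auxiliary results that we need are proved below.

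## 3. NOTATION AND COMMUNICATION MODEL

**3.1. Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for a vector of ones. Logarithms have base 2 unless written $\ln$. The measure of a subset of a cube $\{\pm1\}^D$ is its uniform probability. Asymptotic notation refers to $d\to\infty$, and $\tilde O$ hides logarithmic factors.

**3.2. The Model.** The users are partitioned among the nodes, while $\alpha,\beta,h,\mathbf b,\mathbf p$ are public. For a linear program, the constraints are partitioned and the objective is public.

The central node repeatedly chooses a node, sends it a message and receives a reply. Messages are nonempty and prefix-free. A reply may be any function of the node's data, a shared random string and the earlier conversation on that channel. The *cost* of a protocol is the largest total number of bits sent in both directions. In particular, a broadcast is charged once for each recipient. This is the coordinator model of [8, 17].

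An *$\varepsilon$-solution* of (1.1) consists of vectors $\mathbf x_i\in\Delta$ that exceed the optimal value and each budget by at most $\varepsilon$. Each node outputs the vectors of its own users, free of charge.

## 4. THE HARD INSTANCES AND THEORETICAL GUARANTEES

We construct a random linear program whose optimal value is determined by the end of a hidden path with $r$ steps. It has about $r^3$ variables. Each step will cost about $r^3$ bits at a typical node.

### 4.1. Design of the Instances

*4.1.1. Parameters and keys.* For an integer $H$, put

$$q=4^{\lceil H\log H\rceil},\quad r=q^H,\quad B=q^4,\quad k=rq^{11},\quad \Lambda=r^3q^{16},$$

$$P=q^{10}\Lambda,\quad D=BP,\quad \eta=q^{-3},\quad \rho=\frac1{q\sqrt\Lambda},\quad C=6(H+11),\quad n=C\log q.$$

Given $d$, take the largest $H$ with $4D\le d$. Increasing $H$ by one multiplies $D$ by $q^{O(1)}$. Hence

$$r^3\le d\le r^3q^{O(1)},\qquad \log q=O\big(\sqrt{\log d\,\log\log d}\big).\tag{4.1}$$

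We assume that $d$ is large and $d^6\le m\le d^{\log d}$. Then $q=r^{o(1)}$ and $(2C)^H=q^{1/2+o(1)}$, while $n$, $\log d$ and $\log m$ are $q^{o(1)}$. For convenience we use nodes $0,1,\dots,m$. All estimates remain valid with $m-1$ in place of $m$.

Fix a set of $k^6=q^C=2^n$ *keys*. Through fixed bijections, a key $a$ has three representations:

- a bit string $(a[1],\dots,a[n])$;
- a polynomial $a(\cdot)$ of degree less than $C$ over $\mathbb F_q$;
- a polynomial $\hat a(\cdot)$ of degree less than $6$ over $\mathbb F_k$.

Label the elements of $\mathbb F_q$ by $0,\dots,q-1$, and regard $\mathbb F_q$ as a subfield of $\mathbb F_B$. Let $\theta(a,b)$ be the fraction of points of $\mathbb F_B$ at which $a(\cdot)$ and $b(\cdot)$ agree.

Fix $Z\subset\mathbb F_k$ with $|Z|=B$, and call the elements of $Z\times\mathbb F_k$ *columns*. The columns of a key $a$ are the pairs $(z,\hat a(z))$, and $\phi(a)$ is their indicator vector. Two keys are *disjoint* if they share no column. A uniform key has a given column with probability $1/k$. For $a\ne b$,

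$$|\{i\in\mathbb F_q:a(i)=b(i)\}|\le C,\qquad\theta(a,b)\le\eta,\qquad\langle\phi(a),\phi(b)\rangle\le\eta B/4.\tag{4.2}$$

*4.1.2. The hidden path.* Consider a tree of height $H$ in which each internal vertex $v$ has $q^2$ children $v(i,\gamma)$, with $i,\gamma\in\mathbb F_q$. The root has *time* $0$. If $v$ has height $l$ and time $t$, then $v(i,\gamma)$ has time $t+iq^{l-1}$. There are $r^2$ leaves.

A sequence of keys $\kappa_0,\dots,\kappa_r$ determines the *active* vertices. The root is active. The active children of an active vertex $v$ with time $t$ are $v(i,\kappa_t(i))$, for $i\in\mathbb F_q$. For each $t<r$ there is exactly one active leaf $v_t$ with time $t$. It depends only on $\kappa_0,\dots,\kappa_{t-1}$ and $\kappa_t(0)$.

A *state* is a pair $(v,a)$ of a leaf and a key. Give each state an independent uniform key $\omega(v,a)$. Fix a public key $\kappa_0$, and set

$$\kappa_{t+1}=\omega(v_t,\kappa_t),\qquad o^*=\kappa_r[1].\tag{4.3}$$

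*4.1.3. Variables and public constraints.* A *block* is a triple $g=(v,i,\sigma)$, where $v$ is a leaf, $i\in[n]$ and $\sigma\in\{0,1\}$. The vector $\xi$ of variables has the following parts. We also specify a reference point $\xi^*$.

- A scalar $o$, with reference value $o^*$.
- For each block $g=(v,i,\sigma)$, a vector $\Phi_g$ indexed by the columns. Its reference value is $\phi(\kappa_t)/B$ if $v=v_t$ and $\sigma=\kappa_{t+1}[i]$, and is zero otherwise.
- For each internal vertex $v$, a vector $\Psi_v$ indexed by $(i,z,z',\gamma,\gamma')\in\{0,\dots,q\}\times\mathbb F_B^4$. Its reference value is zero if $v$ is inactive. If $v$ is active with height $l$ and time $t$, put $a_i=\kappa_{t+iq^{l-1}}$. The reference entry is then the indicator that $a_0(z)=\gamma$ and $a_i(z')=\gamma'$.
- A vector $\mathbf u\in\mathbb R^D$, whose reference value is given by (4.9) below.

There are at most $2D\le d/2$ variables. For a block $g$, a leaf $v$ and keys $a,c$, define the linear forms

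$$U_g(a)=\langle\phi(a)-\eta\mathbf 1,\Phi_g\rangle,\qquad V_v(a,c)=2\sum_{i=1}^nU_{(v,i,1-c[i])}(a).\tag{4.4}$$

The second form detects a transition from $a$ to a key other than $c$.

To define such forms at internal vertices, put

$$E_0=2n\eta,\qquad E_l=2\eta(q+1)+2CE_{l-1},\qquad\mu_{l,i}=1-\frac{(l-1)q+i}{2qH}.$$

Let $N_i(a,b)$ count the $i'<i$ with $a(i')=b(i')$. For an internal vertex $v$ of height $l$ and $0\le i\le q$, consider the expression

$$\mu_{l,i}\,\theta(a,a_0)\big(1-\theta(c,a_i)\big)-2\big(1-\theta(a,a_0)\big)\big(\eta(i+1)+E_{l-1}N_i(a,a_0)\big).\tag{4.5}$$

Expand it into a constant, indicators of values of $a_0$, and products of two indicators of which one concerns $a_0$. At an active vertex, each term is a multiple of a fixed sum of reference entries of $\Psi_v$. This gives a linear form $V_{v,i}(a,c)$ in $\Psi_v$ that does not depend on the path. At $\xi^*$ it equals (4.5) if $v$ is active, and zero otherwise. Write $V_v=V_{v,q}$.

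The objective is to minimize $o$. The public constraints are $\Phi_g\ge0$ and, for all internal $v$, all $0\le i<q$ and all keys $a,b,c$,

$$V_{v,0}(a,a)\le0,\tag{4.6}$$

$$V_{v,i+1}(a,c)\le V_{v,i}(a,b)+V_{v(i,a(i))}(b,c),\tag{4.7}$$

$$c[1]-o\le4V_{\rm root}(\kappa_0,c).\tag{4.8}$$

There are at most $r^{20+o(1)}\le md$ of them. We spread them evenly over the nodes.

*4.1.4. Private constraints.* Split $\mathbb R^D$ into $B$ segments of length $P$, indexed by $Z$. For each block $g$, let $Y_g$ be a random $D\times Bk$ matrix. Its column $(z,x)$ has independent uniform signs in segment $z$ and zeros elsewhere. Thus $Y_g\phi(a)\in\{\pm1\}^D$. Write $Y=(Y_g)_g$. Node $0$ holds the equations

$$\mathbf u=\sum_gY_g\Phi_g,\tag{4.9}$$

written as $2D$ inequalities.

Every other node has its own *rows* $\mathbf w_{g,j}\in\{\pm1\}^D$, one for each block $g$ and each $j\in[k]$. For each row it holds the two inequalities

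$$\Big|\langle\mathbf w_{g,j},\mathbf u\rangle-\sum_{g'\ne g}\langle Y_{g'}^\top\mathbf w_{g,j},\Phi_{g'}\rangle\Big|\le\frac{\eta\rho P}{2}\langle\mathbf 1,\Phi_g\rangle.\tag{4.10}$$

Under (4.9), the left side equals $|\langle Y_g^\top\mathbf w_{g,j},\Phi_g\rangle|$. However, the node is not given $Y_g^\top\mathbf w_{g,j}$.

For $y\in\{\pm1\}^D$, define a law $\nu_y$ on $\{\pm1\}^D$ as follows. Choose a uniform sign $\chi$, and then choose independent coordinates with means $\chi\rho y_i$.

**Construction 1.**

*Step 1.* Draw $\omega$ and $Y$ independently.

*Step 2.* A *needle* is a triple $e=(v,a,i)$, where $(v,a)$ is a state and $i\in[n]$. Give each needle an independent uniform *location* $(s,j)\in[m]\times[k]$.

*Step 3.* For each needle, let $g=(v,i,1-\omega(v,a)[i])$, and draw row $\mathbf w_{g,j}$ of node $s$ from $\nu_{Y_g\phi(a)}$. Draw all other rows uniformly. These draws are independent. If two needles chose the same node, draw every row uniformly instead.

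*Step 4.* Add constraints $0\le0$ until each node holds $2d$ constraints.

We make two remarks on Construction 1.

(1) There are $r^{8+o(1)}$ needles, and $m\ge r^{18}$. The needles therefore occupy distinct nodes with probability $1-o(1)$.

(2) A uniform row is typically redundant, whereas the row of a needle implies $U_g(a)\le0$. The central node can find this row by sending $Y_g\phi(a)$ to everyone. It learns which vector to send next only after finding the current needles.

### 4.2. Theoretical Guarantees

In both theorems, $c$ is a sufficiently large absolute constant, $d$ is sufficiently large, and $d^6\le m\le d^{\log d}$. Put

$$\mathcal L(m,d)=m\,d^{4/3}\exp\big(-c\sqrt{\log d\,\log\log d}\big).$$

**Theorem 4.1** (Linear programming). *Consider linear programs with at most $d$ variables, in which each of $m$ nodes holds $2d$ inequalities with integer coefficients bounded by $d^c$. Suppose it is promised that the optimal value is $0$ or $1$, and that there are optimal primal and dual solutions with entries bounded by $d^c$. Every protocol that finds the optimal value of each such program with probability at least $2/3$ has cost at least $\mathcal L(m,d)$.*

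**Theorem 4.2** (Fair resource allocation). *Consider problem (1.1) with $m$ nodes, $2d$ users per node, $J=2$ and $K+T\le d$. Let all entries of $\mathbf c_i$, $M_i$ and $\mathbf r_i^t$ lie in $[0,1]$. Every protocol that produces a $d^{-c}$-solution of each feasible instance with probability at least $2/3$ has cost at least $\mathcal L(m,d)$. This remains true in each of the following cases:*

*(a) $\alpha=1$ and $\beta=0$;*

*(b) $K=0$, $\beta=1$, $d^{-c}\le\alpha\le1$, and $h(\mathbf y)$ is any fixed one of $\|\mathbf y\|_\infty$, $\|\mathbf y\|_1$, $\|\mathbf y\|_2^2$, $\max_ty_t$ and $-\sum_t\ln y_t$.*

*The hard instances satisfy Slater's condition, and their entries are rationals with $O(\log m)$ bits.*

**Remark 4.1.** We may take $m$ to be an arbitrarily large power of $d$. The theorems therefore exclude every bound $\tilde O(md^{4/3-\delta}+d^A)$ with constants $\delta>0$ and $A$.

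## 5. CONCLUSION

With many nodes and point-to-point channels, accurate fair resource allocation requires $d^{4/3-o(1)}$ bits per node in the worst case. Compression and sampling cannot reduce this to a few price vectors per node.

We have not determined the exact exponent. For linear programming, a gap remains between our $4/3$ and the $3/2$ of [8]. The bound is asymptotic, and it does not apply when a broadcast is charged only once.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

### A.1. Preliminaries

Let $\mathbb E_\rho$ denote expectation over $(x,y)\in\{\pm1\}^D\times\{\pm1\}^D$ with density $\prod_i(1+\rho x_iy_i)$ relative to the uniform law. In the first lemma, $\rho$ is arbitrary.

**Lemma A.1.** *There is an absolute constant $c_0$ such that, for all $f_1,f_2:\{\pm1\}^D\to[0,1]$ and $0\le\rho\le1/8$,*

$$\tfrac12\big(\mathbb E_\rho+\mathbb E_{-\rho}\big)[f_1(x)f_2(y)]\ge(\mathbb Ef_1\,\mathbb Ef_2)^{1+c_0\rho^2}.$$

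*Proof.* Assume that both means are positive. Let $p_1,p_2$ be the laws with densities proportional to $f_1,f_2$. Put

$$a_i=\mathbb E_{p_1}[x_i\mid x_{<i}],\quad b_i=\mathbb E_{p_2}[y_i\mid y_{<i}],\quad\tilde x_i=x_i-a_i,\quad\tilde y_i=y_i-b_i.$$

Pinsker's inequality and the chain rule for relative entropy give

$$\Sigma:=\sum_i(\mathbb E_{p_1}a_i^2+\mathbb E_{p_2}b_i^2)\le2\ln\frac1{\mathbb Ef_1\,\mathbb Ef_2}.\tag{A.1}$$

Define $\lambda_\rho(x,y)=p_1(x)p_2(y)\prod_i(1+\rho\tilde x_i\tilde y_i)$. This is a coupling of $p_1$ and $p_2$, generated one coordinate at a time. Given the joint past, $x_i$ and $y_i$ have means $a_i,b_i$ and covariance $\rho(1-a_i^2)(1-b_i^2)$.

Let $A_\rho=\mathbb E_\rho[f_1f_2]/(\mathbb Ef_1\mathbb Ef_2)$. By Jensen's inequality,

$$\ln A_\rho\ge\sum_i\mathbb E_{\lambda_\rho}\ln\frac{1+\rho x_iy_i}{1+\rho\tilde x_i\tilde y_i}.\tag{A.2}$$

For signs $x,y$, we have $\ln(1+\rho xy)=\frac12\ln(1-\rho^2)+xy\operatorname{artanh}\rho$. Given the past, the $i$th logarithm in (A.2) therefore has mean $a_ib_i\operatorname{artanh}\rho-G(a_i,b_i)$, where

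$$G(a,b)=\mathbb E\,\psi\big(\rho(x-a)(y-b)\big)-\tfrac12\ln(1-\rho^2)-\rho(1-a^2)(1-b^2)\operatorname{artanh}\rho.$$

Here $\psi(t)=(1+t)\ln(1+t)-t$, and $x,y$ are independent signs with means $a,b$.

We have $G(0,0)=0$ and $G(-a,-b)=G(a,b)$. For $|t|\le1/2$, we have $\psi=O(t^2)$, $\psi'=O(|t|)$ and $\psi''=O(1)$. The second derivatives of $G$ on $[-1,1]^2$ are thus $O(\rho^2)$. It follows that $|G(a,b)|=O(\rho^2)(a^2+b^2)$. The same calculation applies to $-\rho$.

Next take any functions $f(x)$ and $f'(y)$. Their Doob martingales under $p_1$ and $p_2$ remain martingales under $\lambda_{\pm\rho}$ in the joint filtration. Their $i$th increments are predictable multiples of $\tilde x_i$ and $\tilde y_i$, whose conditional correlation is at most $\rho$ in absolute value. Orthogonality of increments and the Cauchy–Schwarz inequality give

$$|\operatorname{Cov}_{\lambda_{\pm\rho}}(f,f')|\le\rho\sqrt{\operatorname{Var}f\,\operatorname{Var}f'}.$$

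Applying this to each pair $(a_i,b_i)$ yields

$$\Big|\sum_i\big(\mathbb E_{\lambda_\rho}[a_ib_i]-\mathbb E_{\lambda_{-\rho}}[a_ib_i]\big)\Big|\le\rho\Sigma.$$

Adding (A.2) for $\rho$ and $-\rho$, we obtain $\ln A_\rho+\ln A_{-\rho}\ge-O(\rho^2)\Sigma$. The claim follows from (A.1) and the arithmetic-geometric mean inequality. □

We now return to the parameters of Section 4.

**Lemma A.2.** *For every $F:\{\pm1\}^D\to[0,1]$ there are sets $\mathcal R(F)$ and $\mathcal S(F)$, each of measure at most $2^{-\Lambda}$, such that for all $y\notin\mathcal S(F)$,*

$$\mathbb E_{\nu_y}F\ge(1-1/q)\,\mathbb E\big[F(w)\,1_{w\notin\mathcal R(F)}\big].$$

*Proof.* Let $\mathcal R(F)$ consist of $2^{D-\Lambda}$ points with the largest values of $F$. Let $\vartheta$ be the smallest of these values. If $\vartheta=0$, take $\mathcal S(F)=\emptyset$.

Otherwise put $f=\min\{F/\vartheta,1\}$, so that $\mathbb Ef\ge2^{-\Lambda}$. Let $\mathcal S(F)$ be the set of $y$ with $\mathbb E_{\nu_y}f<(1-1/q)\mathbb Ef$. Suppose its measure exceeds $2^{-\Lambda}$. By Lemma A.1, the average of $\mathbb E_{\nu_y}f$ over this set is at least

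$$2^{-2c_0\rho^2\Lambda}\,\mathbb Ef=2^{-2c_0/q^2}\,\mathbb Ef\ge(1-1/q)\mathbb Ef,$$

a contradiction. Finally, $F\ge\vartheta f$, with equality outside $\mathcal R(F)$. □

The next lemma identifies the optimal value.

**Lemma A.3.** *After scaling, the constraints of Construction 1 have the form $\langle\mathbf a_i,\xi\rangle\le f_i$ with integer coefficients. There is a fixed integer $S$ with $d\le S\le d^{O(1)}$ that bounds these coefficients and $\|\xi^*\|_1$, and has the following property. With probability $1-o(1)$, the point $\xi^*$ is feasible, and there are $z_i\in[0,S]$ such that*

$$\sum_iz_i\big(\langle\mathbf a_i,\xi\rangle-f_i\big)=o^*-o\quad\text{for all }\xi.\tag{A.3}$$

*Proof.* The coefficients are polynomially bounded and have a common denominator $q^{O(1)}$. The entries of $\xi^*$ are at most $nr$ in absolute value.

*Public constraints.* The recurrence for $E_l$ gives $E_H\le q^{-3/2+o(1)}$. Thus $\eta+E_H\le1/(2qH)$. Also $1/2\le\mu_{l,i}\le1$.

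Evaluate all forms at $\xi^*$. Let $v'$ be an active vertex of height $l-1$ and time $t$, and put $a'=\kappa_t$ and $c'=\kappa_{t+q^{l-1}}$. By (4.2), (4.4) and (4.5),

$$V_{v'}(b,c)\ge-E_{l-1},\qquad V_{v'}(a',c)\ge\mu_{l,0}\big(1-\theta(c,c')\big)\tag{A.4}$$

for all keys $b,c$. For (4.7), put $v'=v(i,a(i))$. If $v$ is inactive, all terms vanish. Otherwise there are three cases.

- Suppose $a\ne a_0$. Let $\chi=1$ if $v'$ is active and $\chi=0$ otherwise. Then $N_{i+1}(a,a_0)-N_i(a,a_0)=\chi$, and
$$V_{v,i+1}(a,c)-V_{v,i}(a,b)\le\eta-(\eta+E_{l-1}\chi)\le V_{v'}(b,c).$$
- Suppose $a=a_0$ and $b=a_i$. Then $V_{v,i}(a,b)=0$, and the second inequality in (A.4) gives (4.7).
- Suppose $a=a_0$ and $b\ne a_i$. The right side of (4.7) is at least $\mu_{l,i}-\eta-E_{l-1}\ge\mu_{l,i+1}$, which bounds the left side.

The left side of (4.6) is zero if $v$ is inactive or $a=a_0$. Otherwise it is at most $\eta-\eta=0$. In (4.8), both sides vanish if $c=\kappa_r$. Otherwise the right side is at least $1$.

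*Private constraints.* Assume that the needles occupy distinct nodes. We have $\eta\rho P=q\sqrt P$. By Hoeffding's inequality, except with probability at most $2md^2e^{-q^2/32}=o(1)$, every uniform row of block $g$ satisfies $\|Y_g^\top\mathbf w\|_\infty\le\eta\rho P/4$, and every needle row with key $a$ and sign $\chi$ satisfies

$$\chi Y_g^\top\mathbf w=\rho P\,\phi(a)+\mathbf n,\qquad\|\mathbf n\|_\infty\le\eta\rho P/4.\tag{A.5}$$

If $\Phi_g^*=0$, both sides of (4.10) vanish. Otherwise $\Phi_g^*=\phi(\kappa_t)/B$ for some $t$. By Step 3 of the construction, every needle planted in this block has $a\ne\kappa_t$. Hence (4.2) and the preceding bounds give (4.10).

*Multipliers.* Consider a needle row. The inequality (4.10) with sign $\chi$, combined with (4.9), gives

$$\Big\langle\rho P\phi(a)+\mathbf n-\frac{\eta\rho P}2\mathbf 1,\Phi_g\Big\rangle\le0.$$

Add $-\langle\mathbf n+\frac{\eta\rho P}2\mathbf 1,\Phi_g\rangle\le0$, which is a nonnegative combination of the constraints $\Phi_g\ge0$. The result is $\rho P\,U_g(a)\le0$. The needles of the state $(v_t,\kappa_t)$ thus give $V_{v_t}(\kappa_t,\kappa_{t+1})\le0$.

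At every active internal vertex, take (4.6) with $a=a_0$, and take (4.7) with $(a,b,c)=(a_0,a_i,a_{i+1})$ for each $i$. These constraints sum to

$$V_{\rm root}(\kappa_0,\kappa_r)\le\sum_tV_{v_t}(\kappa_t,\kappa_{t+1}).$$

Together with (4.8) for $c=\kappa_r$, this gives (A.3). All multipliers used are $d^{O(1)}$. □

We next study one node $s\ge1$ with a fixed deterministic reply rule. A *conversation* $\pi$ is a sequence of pairs, each consisting of a query bit and a reply bit. Let $\mathcal A_\pi$ be the event that the node answers the queries in $\pi$ with the replies in $\pi$. Write $\Pr_0$ for the law in which all rows are uniform. Write $\Pr_{g,j,a}$ for the law in which only $\mathbf w_{g,j}$ is changed, to have law $\nu_{Y_g\phi(a)}$.

For a block $g$, let $\zeta_g$ consist of the matrices $Y_{g'}$ with $g'\ne g$, the node's rows outside block $g$, and the products of those rows with $Y_g^\top$. The node's data are determined by $\zeta_g$ and its rows in block $g$. Put $\zeta_{g,j}=(\zeta_g,\mathbf w_{g,1},\dots,\mathbf w_{g,j-1})$ and

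$$F_{\pi,g,j}(w)=\Pr\nolimits_0[\mathcal A_\pi\mid\zeta_{g,j},\ \mathbf w_{g,j}=w].$$

This is an average over $\mathbf w_{g,j+1},\dots,\mathbf w_{g,k}$. It does not change if we also condition on $Y$.

Cut conversations into *chunks* of $\Lambda/4$ bits. If $\pi$ has $\ell$ complete chunks, let $\mathcal N(\pi)$ contain all conversations formed by its first $\ell'$ chunks, for some $0\le\ell'\le\ell$, followed by fewer than $\Lambda/4$ arbitrary bits. Then $\pi\in\mathcal N(\pi)$ and $|\mathcal N(\pi)|\le(\ell+1)2^{\Lambda/4}$. At $\pi$, we use the following terms.

- Row $(g,j)$ is *marked* if $\mathbf w_{g,j}\in\mathcal R(F_{\pi',g,j})$ for some $\pi'\in\mathcal N(\pi)$.
- Key $a$ is *suspect* for $(g,j)$ if $Y_g\phi(a)\in\mathcal S(F_{\pi',g,j})$ for some $\pi'\in\mathcal N(\pi)$.
- Keep a maximal family of pairwise disjoint suspect keys, extending it in a fixed order after each chunk. Their columns are *marked* for $(g,j)$.
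- The triple $(g,j,a)$ is *exposed* if row $(g,j)$ is marked, or if $a$ has a column marked for $(g,j)$.

Every suspect key has a marked column. Marks are never removed, and they change only when a chunk is completed.

Call the node *regular* if the following holds for every conversation, with $\ell$ its number of complete chunks: each block has at most $\ell$ marked rows, and each $(g,j)$ has at most $B\ell$ marked columns. Regularity depends only on $Y$ and the node's rows.

**Lemma A.4.** *Under $\Pr_0$, the node is regular with probability $1-o(1/m)$. Moreover, for all $Y,\pi,g,j,a$,*

$$\Pr\nolimits_{g,j,a}[\mathcal A_\pi\mid Y]\ge(1-1/q)\Pr\nolimits_0[\mathcal A_\pi,\ (g,j,a)\text{ is not exposed at }\pi\mid Y].\tag{A.6}$$

*Proof.* Given $Y$, the variable $\zeta_{g,j}$ has the same law on both sides of (A.6). Condition on it. If $Y_g\phi(a)\in\mathcal S(F_{\pi,g,j})$, the triple is exposed and the right side is zero. Otherwise Lemma A.2 gives (A.6).

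Regularity is automatic for $\ell\ge k$. Fix $\ell<k$ and the contents of $\ell$ chunks. The variable $\zeta_{g,j}$ determines which earlier rows of block $g$ are marked. Given this variable, row $(g,j)$ is marked with probability at most $k2^{-3\Lambda/4}$. Hence $\ell+1$ rows of the block are marked with probability at most

$$(k^22^{-3\Lambda/4})^{\ell+1}\le2^{-(\ell+1)\Lambda/3}.$$

Given $\zeta_{g,j}$, the columns of $Y_g$ are independent. Each is uniform on the set of sign vectors with the prescribed products. For one column, the number of possible lists of products is at most

$$(2P+1)^{2nr^2k}\le2^{\Lambda/(8B)}.$$

Except with probability $Bk\,2^{-\Lambda/(8B)}$, all these sets therefore have measure at least $2^{-\Lambda/(4B)}$. This event depends only on $\zeta_g$, and not on the conversation.

On this event, $Y_g\phi(a)$ has conditional density at most $2^{\Lambda/4}$, and disjoint keys give independent vectors. A given key is thus suspect with probability at most $k2^{-\Lambda/2}$. There are $\ell+1$ disjoint suspect keys with probability at most

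$$(k^72^{-\Lambda/2})^{\ell+1}\le2^{-(\ell+1)\Lambda/3}.$$

Now sum over the $2^{\ell\Lambda/4}$ choices of chunks, and over $\ell,g,j$. The total failure probability is at most $d^{O(1)}2^{-\Lambda/(8B)}=o(1/m)$. □

The last lemma concerns the path. Suppose that states are declared *lucky* independently of each other and of $\omega$, each with probability at most $2n/q$. An *admissible family* $\mathcal H$ assigns at most $k/q^2$ columns to each leaf. A state $(v,a)$ is *$\mathcal H$-weak* if it is lucky, or if $a$ has a column assigned to $v$. Put $\delta=(2n+1)/q$.

Take any prefix $\boldsymbol\kappa=(\kappa_0,\dots,\kappa_t)$ and any $\mathcal T\subset\{t+1,\dots,r-1\}$. For each key $a$, set $\kappa_{t+1}=a$ and continue by (4.3). Let $\varphi(\boldsymbol\kappa,\mathcal H,\mathcal T)$ be the fraction of keys $a$ whose path is $\mathcal H$-weak at all times in $\mathcal T$. It depends on $\omega$ only at states with time greater than $t$.

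**Lemma A.5.** *With probability $1-o(1)$, all prefixes, admissible families and sets $\mathcal T$ satisfy*

$$\varphi(\boldsymbol\kappa,\mathcal H,\mathcal T)\le2\big(\delta^{|\mathcal T|}+r^{-2}\big).\tag{A.7}$$

*Proof.* Fix the three arguments. The moment $\mathbb E\varphi^\Lambda$ is the probability that the paths of $\Lambda$ independent uniform keys are all weak on $\mathcal T$. Explore these paths one after another. If a path uses the same key at the same time as an earlier path, stop it and count it as a success. This can only increase the probability.

Until a path stops, its states are new, so each next key is uniform. It therefore stops with probability at most $r\Lambda/k^6\le r^{-2}$.

Given the earlier keys of a path, its next leaf has at most $q$ possible values. A uniform key has a column assigned to one of these leaves with probability at most $1/q$. A new state is lucky with probability at most $2n/q$. Hence a path that does not stop succeeds with probability at most $\delta^{|\mathcal T|}$, given all earlier paths. We obtain

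$$\mathbb E\varphi^\Lambda\le(\delta^{|\mathcal T|}+r^{-2})^\Lambda.$$

By Markov's inequality, (A.7) fails with probability at most $2^{-\Lambda}$. The number of choices of the arguments is at most $r\,2^{nr+r^2Bk+r}=2^{o(\Lambda)}$. □

### A.2. Proof of Theorem 4.1

We prove the following statement.

**Claim.** *On Construction 1, a protocol of cost at most $mr^4$ outputs $o^*$ with probability at most $1/2+o(1)$.*

By Lemma A.3, the program satisfies the promise and has value $o^*$ with probability $1-o(1)$. The claim and (4.1) therefore imply the theorem.

Fix the shared random string, and give $Y$ to the central node, so that node $0$ is not needed. Stop any execution that would exceed the cost bound. By inserting dummy bits, make every exchange consist of one query bit and one reply bit. This at most doubles the cost. If node $s$ completes $\ell_s$ chunks, then

$$\sum_s\ell_s\le\frac{8mr^4}{\Lambda}\le\frac{mr}{q^3}.\tag{A.8}$$

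*Step 1: simulating a node with one needle.* Say that a needle $e=(v,a,i)$ is *exposed at location* $(s,j)$ if $((v,i,\sigma),j,a)$ is exposed at node $s$ for some $\sigma\in\{0,1\}$. This definition does not involve $\omega$.

Fix $Y$ and $\omega$. Suppose that $e$ is located at $(s,j)$, is the only needle at node $s$, and belongs in block $g$. Define

$$p(\pi)=\Pr\nolimits_{g,j,a}[\mathcal A_\pi\mid Y],$$

$$p_0(\pi)=(1-1/q)\Pr\nolimits_0[\mathcal A_\pi,\ e\text{ is not exposed at }(s,j)\text{ at }\pi\mid Y].$$

By (A.6), $p_1:=p-p_0\ge0$.

Simulate the node as follows. Give it uniform rows, and toss a coin that succeeds with probability $1/q$. *Release* $e$ at the start if the coin succeeds or if $e$ is already exposed at $(s,j)$.

While $e$ is unreleased, handle a query $x$ after conversation $\pi$ by computing the reply $y$ from the uniform rows. Send $y$ if $e$ is still unexposed at $\pi xy$. Otherwise release $e$ before replying. After release, reply $y$ with probability

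$$\frac{p_1(\pi xy)}{p_1(\pi x0)+p_1(\pi x1)}.\tag{A.9}$$

For fixed queries, the probability of producing $\pi$ without release is $p_0(\pi)$, because exposure is monotone. The probability of producing $\pi$ with release is $p_1(\pi)$, by induction. Indeed, this holds for the empty conversation. If it holds at $\pi$, the probability of reaching $\pi$ and being released before answering $x$ is

$$p(\pi)-p_0(\pi x0)-p_0(\pi x1)=p_1(\pi x0)+p_1(\pi x1).$$

Rule (A.9) completes the induction. In particular, a zero denominator is reached with probability zero. The simulated node thus produces each $\pi$ with the correct probability $p(\pi)$.

Run this simulation at all nodes, with an independent coin for each needle. A node answers from its uniform rows until a needle located there is released. Record its marks up to and including the computation that causes the release, and then freeze them. If several needles share a node, use (A.9) for the first one released, breaking ties in a fixed order and replying $0$ if the rule is undefined.

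Given $Y$, $\omega$ and locations at distinct nodes, the nodes are independent in both experiments. The real and simulated transcripts then have the same law. The two success probabilities differ by $o(1)$, so it suffices to study the simulation. By Lemma A.4, we may fix $Y$ and the uniform rows so that all nodes are regular.

*Step 2: replacing locations by ranks.* For each needle $e$, list the $mk$ locations in the order in which $e$ is recorded as exposed there. Break ties in a fixed order, and append the remaining locations in that order. If the coin of $e$ succeeded, use the fixed order for the whole list. The *rank* of $e$ is the position of its own location in this list.

Fix all randomness except the locations. We can replay the execution from the ranks alone. The location of a needle has no effect before its release. If its coin succeeded, its rank gives its location at once. Otherwise it is released exactly when the growing list reaches its rank, and this identifies its location. At the end, the completed lists identify all other locations.

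The map from locations to ranks is thus injective, and hence bijective. Consequently, the ranks are independent and uniform on $[mk]$, and they are independent of $\omega$ and the coins. From now on we generate the execution from the ranks. It reads $\omega(v,a)$ only after a needle of the state $(v,a)$ has been released.

Call a state lucky if one of its $n$ needles has a successful coin or has rank at most $mk/q$. This meets the hypotheses of Lemma A.5.

*Step 3: epochs.* End an *epoch* each time the nodes have together completed $\lfloor m/(3q)\rfloor$ further chunks. By (A.8), there are at most $R:=r/q$ epochs. Append empty epochs to make the number exactly $R$.

At the start of epoch $\tau$, define $\mathcal H_\tau$ as follows. Assign a column to leaf $v$ if more than $mk/(3qB)$ locations have marked it for some block of $v$. These families increase with $\tau$, and $\mathcal H_1$ is empty. By regularity and (A.8), the number of columns assigned to a leaf is at most

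$$\frac{2nkB\sum_s\ell_s}{mk/(3qB)}\le6nrq^6\le\frac k{q^2}.$$

Thus each $\mathcal H_\tau$ is admissible.

Suppose that $(v,a)$ is not $\mathcal H_\tau$-weak, and let $e$ be one of its needles. Count the locations at which $e$ is exposed by the end of epoch $\tau$.

- Rows marked before the epoch contribute at most $2\sum_s\ell_s\le mk/(3q)$.
- Columns marked before the epoch contribute at most $B\cdot mk/(3qB)$.
- New marks arise at no more than $m/(3q)$ nodes, and contribute at most $mk/(3q)$.

The total is at most $mk/q$. Since the state is not lucky, $e$ has not been released. We have proved the following property.

(∗) *Changing $\omega$ at one state that is not $\mathcal H_\tau$-weak does not change the first $\tau$ epochs. In particular, it changes none of the families up to $\mathcal H_{\tau+1}$.*

*Step 4: progress along the path.* Put $L=\lceil2\log r\rceil$, so that $\delta^L\le r^{-2}$ and $RL<r-1$. Let $t_\tau$ be the first time $t$ at which $(v_t,\kappa_t)$ is not $\mathcal H_\tau$-weak, with $t_\tau=\infty$ if there is none. Luck is independent of the path, and $\mathcal H_1$ is empty. Hence $\Pr[t_1>L]\le r^{-2}$.

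Fix $\tau<R$ and a state $u$. Let $\mathcal E_u$ be the event that $t_\tau\le\tau L$, that the state at time $t_\tau$ is $u$, and that (A.7) holds for

$$\boldsymbol\kappa=(\kappa_0,\dots,\kappa_{t_\tau}),\qquad\mathcal H=\mathcal H_{\tau+1},\qquad\mathcal T=\{t_\tau+1,\dots,t_\tau+L\}.$$

By (∗), changing $\omega(u)$ preserves this event, these arguments and the value of $\varphi$. Given $\mathcal E_u$ and all other randomness, $\omega(u)$ is therefore uniform. The event $t_{\tau+1}>t_\tau+L$ requires the path to be $\mathcal H_{\tau+1}$-weak throughout $\mathcal T$. Its conditional probability is at most $4r^{-2}$.

The events $\mathcal E_u$ are disjoint. Summing over $u$ and $\tau$, and using Lemma A.5, we get $t_R\le RL$ with probability $1-o(1)$.

Apply the same argument once more, at time $t_R$, with $\mathcal H=\mathcal H_R$ and $\mathcal T=\{r-1\}$. The last state $(v_{r-1},\kappa_{r-1})$ is $\mathcal H_R$-weak with probability at most $2(\delta+r^{-2})+o(1)=o(1)$.

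If the last state is not weak, then (∗) shows that changing its value $\omega(v_{r-1},\kappa_{r-1})=\kappa_r$ leaves the output unchanged. On this event, the output equals $o^*$ with conditional probability at most $1/2$. This proves the claim. □

### A.3. Proof of Theorem 4.2

Use the notation of Lemma A.3, and assume that its conclusion holds. Each node turns each of its constraints into a user with two items. Let $x_i$ be the share of item 1, and let $\mathbf e_o$ be the coordinate vector of the variable $o$. Put

$$\mathbf v(x)=\frac1S\sum_ix_i\mathbf a_i+\frac{\mathbf e_o}{S^2},\qquad\Gamma(x)=\frac1S\sum_ix_if_i.$$

Feasibility of $\xi^*$ gives, for every allocation,

$$\Gamma(x)\ge\langle\mathbf v(x),\xi^*\rangle-\frac{o^*}{S^2}\ge-\frac{o^*}{S^2}-S\|\mathbf v(x)\|_\infty.\tag{A.10}$$

By (A.3), the allocation $x_i^*=z_i/S$ has $\mathbf v(x^*)=0$ and $\Gamma(x^*)=-o^*/S^2$.

Give the two items of user $i$ the costs $\frac12(1+f_i/S)$ and $\frac12$. The total cost is then $(I+\Gamma(x))/2$.

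For each coordinate $l$ and each sign, form an aggregate with item weights $\frac12(1\pm(\mathbf a_i)_l/S)$ and $\frac12$. After subtracting public constants, the vector of aggregates is $\frac12(\mathbf v,-\mathbf v)$. It has at most $d$ coordinates, and all costs and weights lie in $[0,1]$. Set $\varepsilon=S^{-8}$.

In case (a), impose the budgets $\frac12(\mathbf v,-\mathbf v)\le\varepsilon\mathbf 1$. Every $\varepsilon$-solution satisfies $\|\mathbf v\|_\infty\le4\varepsilon$ and $\Gamma\le-o^*/S^2+2\varepsilon$.

In case (b), take $\alpha=S^{-5}$. Choose $\mathbf p$ so that the argument of $h$ is $\mathbf y=\frac12(\mathbf v,-\mathbf v)$. For the logarithmic regularizer, use $\mathbf y=\mathbf 1+\frac12(\mathbf v,-\mathbf v)$ instead. In all five cases, $h(\mathbf y)=0$ when $\mathbf v=0$, and

$$h(\mathbf y)\ge\tfrac14\min\{\|\mathbf v\|_\infty,\|\mathbf v\|_\infty^2\}.$$

Comparison with $x^*$ shows that an $\varepsilon$-solution satisfies

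$$\frac\alpha2\Big(\Gamma+\frac{o^*}{S^2}\Big)+h(\mathbf y)\le\varepsilon.$$

Hence $\Gamma\le-o^*/S^2+2S^{-3}$. By (A.10), we also have $h(\mathbf y)\le\frac12S^{-4}\|\mathbf v\|_\infty+S^{-8}$. This implies $\|\mathbf v\|_\infty\le4S^{-4}$.

In both cases, (A.10) now yields

$$|S^2\Gamma(x)+o^*|\le4/S.$$

Slater's condition holds at interior allocations close to $x^*$.

Once an $\varepsilon$-solution has been computed, each node can report its total cost to accuracy $1/(mS^3)$ with $O(\log m)$ bits. The central node then knows $o^*$. A protocol of cost at most $mr^4/4$ for (1.1) would therefore give a protocol of cost at most $mr^4$ that finds $o^*$ with probability at least $2/3-o(1)$. This contradicts the claim in Section A.2. The theorem follows from (4.1), with $c$ large enough that $d^{-c}\le S^{-8}$. □
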